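# Phantom motifs and null asymptotics of model selection criteria for sequence pattern models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article we determine how strongly the stochastic dictionary model rejects a motif that is not there. We classify the motifs that generate an exactly i.i.d. sequence. For i.i.d. data we then find the order of the Bayes factor, up to a bounded random factor, for every motif width, every Dirichlet prior and every alphabet of at least four letters. There are three regimes, and on one boundary between them the log Bayes factor contains a term in $\log\log\log n$. Below an explicit bound on the motif pseudo-count, the best alignment is empty and the MAP score has the order of the square of the Bayes factor.

## 1. Introduction: the evidence against an absent motif

Dictionary models describe a DNA or protein sequence as a concatenation of independently drawn words, the longer words being motifs (Bussemaker, Li and Siggia [3], Gupta and Liu [6]). The presence of a motif can be judged by a Bayes factor, which is a sum over all placements of motif sites. Gupta [5] proposed using the largest term of this sum, the MAP score, and gave a condition under which it grows exponentially when an exact motif is present.

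Two further findings in [5] are empirical. The MAP term appeared to dominate the other terms of the Bayes factor, and on i.i.d. data no alignment scored higher than the empty one. They raise the question we answer here: *when there is no motif, how small are the Bayes factor and the maximized MAP score, and what does the posterior say about the missing motif?*

The usual parameter count does not answer this, because a motif can be frequent, differ sharply from the background, and still leave no trace in the sequence. We identify all such motifs and obtain the exact order of the Bayes factor. We then prove that the second empirical finding holds for small motif pseudo-counts and fails for large ones. Under the null, the MAP term is always a vanishing fraction of the Bayes factor.

### 1.1. The stochastic dictionary model with one motif

The alphabet has $d\ge4$ letters, $k=d-1$, and the motif width $w\ge2$ is fixed. With probability $\eta=1-\rho$ a word is a single letter with law $q$. With probability $\rho$ it is a string of $w$ independent letters with laws $\theta_1,\dots,\theta_w$. Write $\xi=(\rho,q,\theta_1,\dots,\theta_w)$.

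An alignment $A$ of $\mathcal S=X_1\dots X_n$ is the set of starting points of $m\ge0$ non-overlapping sites of width $w$ inside $\mathcal S$. It leaves $b=n-wm$ background letters. As in [5],
$$
P(\mathcal S,A\mid\xi)=\rho^m\eta^b\prod_{t\text{ background}}q(X_t)\prod_{t\in A}\prod_{j=1}^w\theta_j(X_{t+j-1}),\qquad P(\mathcal S\mid\xi)=\sum_AP(\mathcal S,A\mid\xi).
$$

The prior $\Pi$ of the motif model $\mathcal M_1$ gives the word probabilities $(\eta q,\rho)$ a Dirichlet$(\beta_1,\dots,\beta_d,\beta)$ law. The columns $\theta_j$ have independent Dirichlet$(\gamma_j)$ laws. All hyper-parameters are fixed and positive. With $B=\beta_1+\dots+\beta_d$, the frequency $\rho$ is Beta$(\beta,B)$ and independent of $q$. The background model $\mathcal M_0$ is i.i.d. with any Dirichlet prior. After integrating out the parameters, put
$$
\mathrm{Score}(A)=\frac{P(\mathcal S,A\mid\mathcal M_1)}{P(\mathcal S\mid\mathcal M_0)},\qquad BF=\sum_A\mathrm{Score}(A),\qquad MAP=\mathrm{Score}(A^*),
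$$
where $A^*$ maximizes the score.

The true law $P_0$ of the data is i.i.d., with strictly positive letter probabilities $p$. We write $U_n\asymp_Pa_n$ if $\log(U_n/a_n)$ is bounded in $P_0$-probability.

## 2. Model selection when there is no motif

If sites are confined to fixed blocks of length $w$, as in Woodard and Rosenthal [14], the model becomes a two-component mixture. Marginal likelihoods of such overfitted discrete mixtures were found by Rusakov and Geiger [9], Yamazaki and Kaji [15], and Watanabe and Watanabe [13]. Rousseau and Mengersen [8] showed that the prior on the weights decides whether a surplus component is emptied or merged. For analytic models with independent observations, Watanabe [12] gives the general form $n^{-\lambda}(\log n)^i$ of the normalized marginal likelihood.

When sites may start anywhere, the data form one path of a hidden Markov model, and these results do not apply. The bounds of Yamazaki and Watanabe [16] concern many independent paths of fixed length. The closest work is that of Gassiat and Rousseau [4]. For two hidden states fitted to i.i.d. data, they prove that the states merge at rate $n^{-1/4}$ if the hyper-parameters are large enough. They leave small hyper-parameters open because of slowly mixing chains. Abraham, Gassiat and Naulet [1] study estimation near the i.i.d. case in the two-state model. Our model also mixes slowly as $\rho\to1$, and we treat that region with no restriction on the hyper-parameters.

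### 2.1. Phantom motifs

**Definition 1.** A parameter $\xi$ with $0<\rho<1$ is a *phantom* for $p$ if the stationary version of the infinite concatenation of its words is i.i.d. with law $p$.

**Theorem 2.1.** *A parameter with $0<\rho<1$ is a phantom for $p$ if and only if*
$$
\theta_2=\dots=\theta_w=p=\eta q+\rho\theta_1\qquad\text{or}\qquad\theta_1=\dots=\theta_{w-1}=p=\eta q+\rho\theta_w .
$$

For example, take the DNA motif ANN…N, where N is a uniform letter. Let $\rho=1/4$ and let $q$ be uniform on C, G and T. The resulting sequence is exactly uniform and i.i.d. An informative interior column, by contrast, is always visible.

### 2.2. Asymptotic results for the Bayes factor

Let $\iota=1$ if $w=2$ and $\iota=0$ otherwise, and define
$$
\lambda_1=\frac\beta2,\qquad\lambda_2=\frac{wk}4,\qquad\lambda_3=\frac{B+(w-1)k}3,\qquad\lambda=\min(\lambda_1,\lambda_2,\lambda_3).
$$

**Theorem 2.2.** *Under $P_0$ we have $BF\asymp_Pn^{-\lambda}\phi_n$, where*
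$$
\phi_n=\begin{cases}1,&\lambda<\lambda_2,\\(\log n)^{\iota},&\lambda_2<\min(\lambda_1,\lambda_3),\\(\log n)^{1+\iota},&\lambda_1=\lambda_2<\lambda_3,\\(\log n)^{1+\iota}(\log\log n)^{\lambda},&\lambda_2=\lambda_3\le\lambda_1.\end{cases}
$$

Informally, the exponents are the prior costs of three ways to hide a motif:

1. The motif is rare, with $\rho$ of order $n^{-1/2}$.
2. The motif is faint, with all columns within $n^{-1/4}$ of $p$.
3. The motif nearly tiles the sequence, with $\eta$ and the column deviations of order $n^{-1/3}$. Occasional background letters shift the phase before the periodicity can be detected.

The first two have counterparts in the mixture results above. The third arises from the dependence in the sequence. Two special cases illustrate the theorem.

**Case 1: Width at least four.** Here $\lambda_3>\lambda_2$. For DNA, $BF\asymp_Pn^{-\min(\beta/2,\,3w/4)}$, with an extra factor $\log n$ when $\beta=3w/2$. The exponent is always less than half the BIC coefficient $(3w+1)/2$. For small $\beta$ it does not depend on the width.

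**Case 2: Short motifs.** For DNA with $w=2$, $B=1$ and $\beta\ge3$, we get $BF\asymp_Pn^{-4/3}$. With $w=3$, $B=3/4$ and $\beta\ge9/2$,
$$
\log BF=-\tfrac94\log n+\log\log n+\tfrac94\log\log\log n+O_P(1).
$$
This is not of the form given in [12] for independent observations, although the likelihood is a polynomial and the priors are Dirichlet.

### 2.3. Asymptotic results for the MAP score

**Theorem 2.3.** *Under $P_0$,*
$$
\mathrm{Score}(\emptyset)\asymp_Pn^{-\beta},\qquad\max_{A\ne\emptyset}\mathrm{Score}(A)=O_P\big(n^{-\beta-1}+n^{-(w-1)k/2}\big).\tag{2.1}
$$
*Moreover:*

*(i) For all hyper-parameters, $MAP/BF\to0$ in probability.*

*(ii) If $\beta<(w-1)k/2$, then $P_0(A^*=\emptyset)\to1$ and $MAP\asymp_PBF^2$.*

*(iii) If $\beta>B+(w-1)k/2$ and $n\to\infty$ through multiples of $w$, then for some $c>0$ the alignment $A^*$ has more than $cn$ sites with probability tending to one.*

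Since $B$ may be arbitrarily small, the bound in (ii) cannot be raised uniformly in $B$. Below that bound, the MAP score makes the right decision but asymptotically doubles the log evidence for it. The proofs are in the Appendices.

## 3. Sensitivity of the posterior to the pseudo-counts

The exponents also determine what the posterior says about the frequency of the absent motif.

**Theorem 3.1.** *Let $M_n\to\infty$. Under $\mathcal M_1$, the posterior probability of the following event tends to one in $P_0$-probability:*

*(i) $M_n^{-1}\le n^{1/2}\rho\le M_n$, if $\lambda_1<\min(\lambda_2,\lambda_3)$;*

*(ii) $M_n^{-1}\le\rho\le1-M_n^{-1}$, if $\lambda_2<\min(\lambda_1,\lambda_3)$;*

*(iii) $M_n^{-1}\le n^{1/3}(1-\rho)\le M_n$, if $\lambda_3<\min(\lambda_1,\lambda_2)$.*

The column pseudo-counts $\gamma_j$ affect none of these orders. Because $BF$ is linear in $\Pi$, Theorem 2.2 also holds for the finite Dirichlet mixtures of column priors recommended in [5].

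Gupta [5] suggests choosing $\beta$ so that the prior mean $\beta/(\beta+B)$ matches the anticipated motif frequency. For $w\ge4$, however, the regime depends on $\beta$ itself, and two priors with the same mean can lie in different regimes. This supports keeping $\beta<(w-1)k/2$ and expressing rarity through $B$. For DNA motifs of width at least six, any $\beta<7.5$ meets this bound.

## 4. Discussion and conclusions

For i.i.d. data, the Bayes factor and the MAP score both reject the motif model, at different rates. The posterior within the motif model can nevertheless describe the absent motif as rare, as common, or as covering almost the whole sequence.

The results are asymptotic for a fixed width and prior, and large pseudo-counts may delay their onset. The assumption $d\ge4$ covers nucleotides and amino acids and is used only in (B.4). We have not treated Markov backgrounds, or the addition of a motif to a dictionary that already contains true ones.

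## Appendix A: Proof of Theorem 2.1

In all the appendices, $C$ and $c$ are positive constants that do not depend on $n$ or $\xi$, and $|\cdot|$ is the Euclidean norm.

Let the hidden state $i\in\{0,\dots,w-1\}$ count the letters already written of an unfinished motif, and identify $w$ with $0$. Define $w\times w$ matrices $T(x)$ with nonzero entries
$$
T_{00}=\eta q(x),\qquad T_{01}=\rho\theta_1(x),\qquad T_{j-1,j}=\theta_j(x)\quad(2\le j\le w).
$$
Then $P(\mathcal S\mid\xi)=e_0^TT(X_1)\cdots T(X_n)e_0$. The transition matrix $K=\sum_xT(x)$ has stationary row vector $\mu=(1,\rho,\dots,\rho)/\ell$, where $\ell=\eta+w\rho$. The stationary sequence gives the string $x_1\dots x_h$ probability $\mu T(x_1)\cdots T(x_h)\mathbf 1$. We use this formula for all $\rho\in[0,1]$.

Put
$$
\pi=\frac{\eta q+\rho\sum_j\theta_j}{\ell},\qquad u_j=\theta_j-\pi,\qquad\sigma=\sum_ju_j,\qquad\text{so that}\quad\eta(q-\pi)=-\rho\sigma.\tag{A.1}
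$$
Each $u_j$ lies in the $k$-dimensional space $V$ of vectors with sum zero. Write $|u|=\max_j|u_j|$, $|u'|=\max_{j<w}|u_j|$ and $|u''|=\max_{j>1}|u_j|$.

The matrix $D(x)=T(x)-\pi(x)K$ has entries $-\rho\sigma(x)$, $\rho u_1(x)$ and $u_j(x)$ in the positions above. Hence
$$
\mu D(x)=\frac\rho\ell\sum_{i<w}u_i(x)(e_i-e_0)^T,\qquad D(x)\mathbf 1=\sum_{j>1}u_j(x)(e_{j-1}-\rho e_0),\qquad\mu D(x)\mathbf 1=0.\tag{A.2}
$$
The stationary covariance of the indicators of $x$ and $y$ at lag $h\ge1$ is $\mu D(x)K^{h-1}D(y)\mathbf 1$. As a matrix it equals $(\rho/\ell)Q_h$, where
$$
Q_h=\sum_{i<w}\sum_{j>1}\big[(e_i-e_0)^TK^{h-1}(e_{j-1}-\rho e_0)\big]\,u_i\otimes u_j.\tag{A.3}
$$
This defines $Q_h$ for all $(\rho,u)\in[0,1]\times V^w$. Put $|Q|=\max_{h\le w}|Q_h|$.

The first condition of Theorem 2.1 gives $T(x)\mathbf 1=p(x)\mathbf 1$, and the second gives $\mu T(x)=p(x)\mu$. Either makes the stationary sequence i.i.d.

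Conversely, let $\xi$ be a phantom, so that $\pi=p$. For $t\in\mathbb R^d$ write $T[t]=\sum_xt_xT(x)$, and define the linear forms $p[t]$, $q[t]$, $\theta_j[t]$ likewise. Then $\mu T[t]^h\mathbf 1=p[t]^h$ for every $h\ge0$. By the Cayley–Hamilton theorem, $p[t]$ is a root of the characteristic polynomial of $T[t]$:
$$
p[t]^{w-1}\big(p[t]-\eta q[t]\big)=\rho\prod_{j=1}^w\theta_j[t].
$$
By unique factorization, at least $w-1$ columns are proportional to $p$, and hence equal to it. If the remaining column has index $1<j<w$, then (A.3) gives $0=Q_1=\rho\,u_j\otimes u_j$, so it also equals $p$. The remaining equation of the theorem follows from $\pi=p$. ∎

## Appendix B: Prior mass near the null

**Lemma B.1.** *Fix $\rho_0>0$. Uniformly in $\rho\in[\rho_0,1]$ and $u\in V^w$:*

*(a) $|u|^2\le C(|Q|+|\sigma|^2)$.*

*(b) For given $\sigma$, the set of $(u_2,\dots,u_w)$ with $|Q|\le\epsilon$ has volume at most $C\{\epsilon/(|\sigma|+\sqrt\epsilon)\}^{(w-1)k}$.*

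*(c) For some $c_0\in(0,1)$, if $|u''|<c_0|u_1|$ then $|u_1||u''|\le C|Q|$, and if $|u'|<c_0|u_w|$ then $|u_w||u'|\le C|Q|$.*

*In addition:*

*(d) $\|K^h-\mathbf 1\mu\|\le Ce^{-c\eta h}$ for all $\rho\in[0,1]$ and $h\ge0$.*

*Proof.* The characteristic polynomial $y^w-\eta y^{w-1}-\rho$ of $K$ is negative at $0$ and at the zeros of its derivative. The eigenvalues are therefore simple and nonzero. Let $\zeta$ range over the $w-1$ eigenvalues other than $1$. Since $\zeta=\eta+\rho\zeta^{1-w}$, we have $\zeta^{w-1}\ne1$.

The right and left eigenvectors have entry $1$ at state $0$, and entries $\zeta^{i-w}$ and $\rho\zeta^{-i}$ respectively at state $i\ge1$. Thus
$$
Q_h=\sum_\zeta a_\zeta\zeta^{h-1}F_\zeta\otimes G_\zeta,\qquad F_\zeta=\sum_{j=1}^w(\zeta^{j-w}-1)u_j,\qquad G_\zeta=\sum_{j=1}^w(\zeta^{1-j}-1)u_j,
$$
where $\zeta$ and $a_\zeta\ne0$ are continuous in $\rho$. Inverting a Vandermonde matrix gives
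$$
|Q|\asymp\max_\zeta|F_\zeta||G_\zeta|.\tag{B.1}
$$

Let $\tau=\max_\zeta\min(|F_\zeta|,|G_\zeta|)$. We claim that $u=0$ whenever $\tau=0$ and, in addition, either $\sigma=0$ or $F_\zeta=G_\zeta=0$ for some $\zeta$.

For $\rho<1$, put $H(z)=\sum_j(u_j+\rho\sigma/\eta)z^{j-1}$. The eigenvalue equation gives $\rho\sum_{i=0}^{w-1}\zeta^{-i}=-\eta$, so
$$
F_\zeta=\zeta^{1-w}H(\zeta),\qquad G_\zeta=H(1/\zeta),\qquad H(1)=\ell\sigma/\eta.
$$
The chain is irreducible and aperiodic, so $|\zeta|<1$. The hypothesis therefore gives $w$ distinct zeros of $H$. Hence $H=0$, then $\sigma=0$, and so $u=0$.

For $\rho=1$, the $\zeta$ are the nontrivial $w$th roots of unity. With $U(z)=\sum_ju_jz^j$ we have $F_\zeta=U(\zeta)-\sigma$ and $\overline{G_\zeta}=\zeta^{-1}U(\zeta)-\sigma$. If both vanish for one $\zeta$, then $\sigma=0$. Once $\sigma=0$, the condition $\tau=0$ makes $U$ vanish at every $w$th root of unity. This proves the claim.

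By homogeneity and compactness, the claim yields
$$
|u|\le C(\tau+|\sigma|),\qquad|u|\le C\{\tau+\max(|F_\zeta|,|G_\zeta|)\}\quad\text{for every }\zeta.\tag{B.2}
$$
Choosing the $\zeta$ that attains $\tau$ gives $\tau|u|\le C|Q|$. Hence $\tau^2+\tau|\sigma|\le C|Q|$, and (a) follows.

On the set in (b) we have $\tau\le C\epsilon/(|\sigma|+\sqrt\epsilon)$. Divide that set into at most $2^{w-1}$ classes, according to which of $|F_\zeta|$ and $|G_\zeta|$ is smaller for each $\zeta$. Apply the first inequality of (B.2) to the difference of two points in one class. It bounds the diameter of the class by $C\epsilon/(|\sigma|+\sqrt\epsilon)$, which proves (b).

If $|u''|<c_0|u_1|$ with $c_0$ small, then $|F_\zeta|\ge c|u_1|$ for all $\zeta$. The $G_\zeta$ do not involve $u_1$. Changing $u_1$ to make $\sigma=0$ in (B.2) therefore shows that $|u''|\le C\max_\zeta|G_\zeta|$. Now (B.1) gives the first half of (c), and the second half is symmetric.

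For $\rho\ge1/2$, part (d) follows from the spectral decomposition and
$$
|\zeta|^{2w}=|\rho+\eta\zeta^{w-1}|^2\le1-\rho\eta|1-\zeta^{w-1}|^2\le1-c\eta.
$$
For $\rho<1/2$ it follows from Doeblin's bound, since $(K^w)_{i0}\ge2^{-w}$ for every $i$. ∎

Define $v(x)=x^{wk/2}\{\log(e/x)\}^\iota$ for $0<x\le1$, and $v(x)=1$ for $x\ge1$. This function is nondecreasing, and $v(tx)\le t^{wk/2}v(x)$ for $t\ge1$. Also let
$$
\mathcal F=\{\xi:\rho\ge\rho_0,\ |u|\ge\epsilon_0\}.
$$

**Lemma B.2.** *There are $\rho_0,\epsilon_0>0$ with the following property. For $s\le\epsilon_0$, the conditional prior probability, given $\rho$, of $\{|\pi-p|\le s,\ |Q|\le\epsilon\}\setminus\mathcal F$ is at most*

*(a) $Cs^k\eta^{(w-1)k}v(\epsilon/\eta^2)$, if $\rho<\rho_0$ or $\epsilon\le\eta^2$;*

*(b) $Cs^k\epsilon^{(w-1)k/2}$, if $\rho\ge\rho_0$.*

*Proof.* Dirichlet densities are bounded near $p$. So, for fixed $\pi$ near $p$, a Dirichlet vector minus $\pi$ is a bounded vector $y$ with $P(|y|\le t)\le Ct^k$. Summing over the shells $|y|+\sqrt x\asymp2^i\sqrt x$ gives, for $x\le1$,
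$$
E\big[x^\kappa(|y|+\sqrt x)^{(w-1)k-2\kappa}\big]\le Cv(x),\tag{B.3}
$$
provided that $2\kappa>wk$, or that $w=2$ and $\kappa=k$.

*The range $\rho<\rho_0$.* Take $\rho_0$ and $\epsilon_0$ small. By (A.1), $q$ is near $p$, and replacing the variable $q$ by $\pi$ costs a bounded Jacobian. It suffices to show, for fixed $\pi$ and small $\epsilon$, that the columns satisfy $|Q|\le\epsilon$ with probability at most $Cv(\epsilon)$.

At $\rho=0$, formula (A.3) reads $Q_h=\sum_iu_i\otimes u_{i+h}$. By considering the first and last nonzero $u_i$, we see that $Q=0$ only if at most one $u_i$ is nonzero. By compactness, for small $\rho_0$ and $\epsilon$, all columns except the one with the longest $u_j$ lie near $p$, where their densities are bounded.

Fix that longest vector $u_j=y$, and first suppose $|y|=1$. At $\rho=0$, the derivative of $Q$ with respect to the other columns, taken at zero, is
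$$
(u_i)_{i\ne j}\longmapsto(y\otimes u_{j+h}+u_{j-h}\otimes y)_{h\ge1},
$$
with out-of-range terms omitted. Its kernel has dimension $\min(j-1,w-j)$. Its rank is therefore at least $\kappa=(w-1)k-\lfloor(w-1)/2\rfloor$, and its singular values do not depend on the unit vector $y$.

For small $\rho_0$ and $\epsilon$, the set $\{|u_i|\le1,\ |Q|\le\epsilon\}$ lies in a small ball on which the derivative is close to this map. There is thus a $\kappa$-dimensional subspace each of whose translates meets the set in diameter at most $C\epsilon$. The set has volume at most $C\min(1,\epsilon)^\kappa$, and this bound is trivial when $\epsilon$ is not small.

For general $y$, homogeneity gives the volume bound $C|y|^{(w-1)k}\min(1,\epsilon/|y|^2)^\kappa$. We integrate over $y$ using (B.3). This is allowed because $\kappa=k$ when $w=2$, while for $w\ge3$ and $k\ge3$,
$$
2\kappa-wk\ge(w-2)k-(w-1)>0.\tag{B.4}
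$$

*The range $\rho\ge\rho_0$.* Outside $\mathcal F$, all columns are near $p$. For fixed $q$, replace the columns by $(\pi,u_2,\dots,u_w)$, again with a bounded Jacobian. Given $q$ and $\pi$, equation (A.1) fixes $\sigma$, and $|\sigma|\ge\eta|q-\pi|$. Lemma B.1(b) gives (b) at once. It gives (a) on integrating over $q$ by (B.3), with $y=q-\pi$, $x=\epsilon/\eta^2$ and $\kappa=(w-1)k$. ∎

**Lemma B.3.** *For any fixed $\rho_0,\epsilon_0>0$ there are a set $\mathcal U\subset\mathcal F$ and an integer $h_0$ such that:*

*(a) $\Pi(\mathcal U\cap\{|\pi-p|\le s,\ |Q|\le s\})\le Cs^{wk}$ for all $s>0$.*

*(b) For each $\xi\in\mathcal F\setminus\mathcal U$, some string of length $h_0$ has stationary probability differing by at least $c$ from its $P_0$-probability.*

*Proof.* Let $\mathcal U$ be the relatively open subset of $\mathcal F$ on which one of the hypotheses of Lemma B.1(c) holds. Consider a point of $\mathcal F$ whose stationary law is $P_0$. It cannot have $\rho=1$, since then $\sigma=0$ and Lemma B.1(a) gives $u=0$. By Theorem 2.1 it belongs to $\mathcal U$. String probabilities are continuous and $\mathcal F\setminus\mathcal U$ is compact, so (b) follows.

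On the part of $\mathcal U$ with $|u''|<c_0|u_1|$, the conditions in (a) give $|u''|\le Cs$. The $w$ independent vectors
$$
\theta_2,\ \dots,\ \theta_w,\qquad\eta q+\rho\theta_1=\pi-\rho\sum_{j>1}u_j
$$
then all lie within $Cs$ of $p$. On $\rho\ge\rho_0$, the prior density of $\rho$ is at most a constant times the Beta$(\sum_x\gamma_{1x},B)$ density. Under the latter, $\eta q+\rho\theta_1$ is Dirichlet with parameters $\beta_x+\gamma_{1x}$. This gives the bound $Cs^{wk}$. The other part of $\mathcal U$ is symmetric. ∎

## Appendix C: Proofs of Theorems 2.2 and 3.1

Write $p(\mathcal S)=\prod_tp(X_t)$ and $\Lambda(\xi)=P(\mathcal S\mid\xi)/p(\mathcal S)$. If $\theta$ is Dirichlet and $\mathbf c$ is a count vector with total $m$ and $\mathbf c/m$ near $p$, Stirling's formula gives
$$
E\prod_x\{\theta(x)/p(x)\}^{c_x}\asymp m^{-k/2}\exp\{m\,\mathrm{KL}(\mathbf c/m\,\|\,p)\}.\tag{C.1}
$$
Hence $P(\mathcal S\mid\mathcal M_0)/p(\mathcal S)\asymp_Pn^{-k/2}$, and $BF\asymp_Pn^{k/2}\int\Lambda\,d\Pi$. We compare this quantity with the integral of
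$$
\psi_n(\rho)=\rho^{\beta-1}\eta^{B-1}\bar\eta^{(w-1)k}\,v\!\left(\frac1{\rho\sqrt{n\bar\eta^3}}\right),\qquad\bar\eta=\max(\eta,n^{-1/3}).
$$

### C.1. The upper bound

We bound the integrated likelihood by means of tests, an idea going back to Schwartz [10]. Two standard inequalities are used.

- If a function of $n$ independent variables changes by at most $C$ when one variable changes, it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nC^2)}$ (McDiarmid [7]).
- For martingale differences $d_i$ and $r\ge2$, Burkholder's inequality [2] implies $\|\sum d_i\|_r\le C_r(\sum\|d_i\|_r^2)^{1/2}$.

Let $Y_t$ be the indicator vector of $X_t$ minus $p$. Let $N$ be the largest power of two not exceeding $n^{1/3}$. For powers of two $L\le N$ and $1\le a\le w$, define
$$
W_{L,a}=\sum_{i=0}^{L-1}\sum_{t=1}^{n-a-iw}Y_t\otimes Y_{t+a+iw},\qquad\omega_L^2=\log\{e+\log_2\min(L,N/L)\}.
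$$
Let $\mathcal G$ be the event that all of the following hold:

- $|\sum_{t\le n}Y_t|\le M\sqrt n$;
- $|W_{L,a}|\le M\omega_L\sqrt{nL}$ for all $L$ and $a$;
- every string of length $h_0$ has empirical frequency within $n^{-1/4}$ of its $P_0$-probability.

We first check that $\liminf_nP_0(\mathcal G)\to1$ as $M\to\infty$. Chebyshev's inequality handles the first and third conditions. For the second, group the terms of $W_{L,a}$ by $t$ into blocks of length $wL$. Alternate blocks are independent and centred. By Burkholder's inequality applied twice, each has third absolute moment $O(L^3)$. Each entry of the sum over even blocks, or over odd blocks, has variance of order $nL$. The Berry–Esseen theorem gives
$$
P_0(|W_{L,a}|>t\sqrt{nL})\le Ce^{-ct^2}+Cn^{-1/3}.
$$
The total failure probability is at most $C\sum_{i\ge0}(e+i)^{-cM^2}+o(1)$, as required.

Now fix $M$. Let $P_\xi$ be the law of an infinite concatenation of words that starts at a word boundary. Then
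$$
E_0[1_{\mathcal G}\Lambda(\xi)]\le P_\xi(\mathcal G).
$$
Given $\rho$, let $L$ be the largest power of two with $L\le N$ and $(L-1)\eta\le1/2$. Thus $L\asymp1/\bar\eta$. Put $\omega=\omega_L$ and
$$
\Delta=\max\{1,\ \sqrt n\,|\pi-p|,\ \sqrt{nL}\,\rho|Q|/\omega\}.
$$

**Lemma C.1.** *For every fixed $r$, $P_\xi(\mathcal G)\le C(\Delta^{-r}+n^{-r})$. On $\mathcal F\setminus\mathcal U$, $P_\xi(\mathcal G)\le Ce^{-cn}$.*

*Proof.* The stationary sequence can be obtained by prefixing fewer than $w$ letters to a $P_\xi$-sequence. So the expected count of a fixed string is within $O(1)$ of $n$ times its stationary probability. Replacing one word alters that count by $O(1)$, since the rest of the sequence is only shifted.

McDiarmid's inequality now gives the second assertion, and also $P_\xi(\mathcal G)\le C\exp(-cn|\pi-p|^2)$. It remains to treat the last term of $\Delta$, and we may assume $|\pi-p|\le n^{-1/3}$.

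*The mean.* The Cayley–Hamilton theorem gives $Q_{h+w}=\rho Q_h+\eta Q_{h+w-1}$. Hence $|Q_h|\le|Q|$ and $|Q_{h+w}-Q_h|\le2\eta|Q|$ for all $h$. Choose $a\le w$ with $|Q_a|=|Q|$, and put $W=W_{L,a}$. Then
$$
\Big|\sum_{i<L}Q_{a+iw}\Big|\ge\{L-\eta L(L-1)\}|Q|\ge L|Q|/2.
$$
The mean of $W$ differs from $n(\rho/\ell)\sum_{i<L}Q_{a+iw}$ by $O(L^2+nL|\pi-p|^2)$. This is $O(\sqrt{nL})$ because $L\le n^{1/3}$. Thus
$$
|E_\xi W|\ge cnL\rho|Q|-C\sqrt{nL}.\tag{C.2}
$$

*The fluctuations.* Write $Y_t=\bar Y_t+\varepsilon_t$, where $\bar Y_t$ is the conditional mean given the types (letter or motif) of all words. Given the types, the $\varepsilon_t$ are independent, centred and bounded.

At motif positions, $|\bar Y_t|\le|u|+n^{-1/3}$. In any specified window of $O(L)$ consecutive positions or words, the number of background letters is stochastically dominated by a binomial variable with mean $O(L\eta)=O(1)$. The sum of $|\bar Y_t|$ over such a window therefore has $r$-norm at most $Cg$, where $g=1+L|u|$.

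Expand $W$ accordingly. By Burkholder's inequality, the $\varepsilon\otimes\varepsilon$ part has $r$-norm at most $C\sqrt{nL}$. The two mixed parts have $r$-norm at most $C\sqrt n\,g$.

The $\bar Y\otimes\bar Y$ part is a function of the first $n$ word types. Resample one type. Pairs lying wholly before that word are unchanged, and pairs lying wholly after it are shifted with their lag preserved. Only pairs within $O(L)$ of that word or of position $n$ contribute to the change, which thus has $r$-norm at most $Cg^2$. The differences of the Doob martingale are conditional expectations of these changes. So this part deviates from its mean by at most $C\sqrt n\,g^2$ in $r$-norm.

Next, $g^2\le C(1+L^2\rho|Q|)$. For $\rho\le1/2$ this holds because $L\le2$. For $\rho>1/2$ it follows from Lemma B.1(a), since $|\sigma|\le C\eta\le C/L$. Altogether,
$$
\|W-E_\xi W\|_r\le C(\sqrt{nL}+\sqrt n\,L^2\rho|Q|).
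$$
If $z=\sqrt{nL}\,\rho|Q|/\omega$ exceeds a large constant, then by (C.2) the event $\mathcal G$ forces $|W-E_\xi W|\ge cnL\rho|Q|$. Markov's inequality gives $P_\xi(\mathcal G)\le C(z^{-1}+n^{-1/6})^r$. Since $r$ is arbitrary, the lemma follows. ∎

Take $\rho_0$ and $\epsilon_0$ from Lemma B.2. For $1\le t\le\epsilon_0\sqrt n$, apply that lemma with $s=t/\sqrt n$ and $\epsilon=t\omega/(\rho\sqrt{nL})$. Use part (a) if $\rho<\rho_0$, or if both $\eta\ge n^{-1/3}$ and $\epsilon\le\eta^2$. Otherwise $\epsilon\ge c\bar\eta^2$, and we use part (b). In all cases,
$$
\Pi(\Delta\le t,\ \xi\notin\mathcal F\mid\rho)\le Ct^{k+wk/2}n^{-k/2}\omega^{wk/2}\bar\eta^{(w-1)k}\,v\!\left(\frac1{\rho\sqrt{n\bar\eta^3}}\right).
$$
Since $\omega\le C\sqrt L$, Lemma B.3 gives $\Pi(\mathcal U\cap\{\Delta\le t\})\le Ct^{wk}n^{-wk/2}$.

Sum the bound of Lemma C.1 over dyadic ranges of $\Delta$, with $r$ large. Parameters with $\Delta\ge c\sqrt n$ or in $\mathcal F\setminus\mathcal U$ contribute less than any power of $n$. For every Borel set $I\subset(0,1)$ we obtain
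$$
n^{k/2}E_0\Big[1_{\mathcal G}\int_{\rho\in I}\Lambda\,d\Pi\Big]\le C\int_I\omega^{wk/2}\psi_n\,d\rho+Cn^{-(w-1)k/2}.\tag{C.3}
$$
Lemmas B.3 and C.1 hold for arbitrary fixed $\rho_0,\epsilon_0>0$. For any such choice, the same summation gives
$$
\int_{\mathcal F\cup\{|\pi-p|\ge\epsilon_0\}}\Lambda\,d\Pi=O_P(n^{-wk/2}).\tag{C.4}
$$

### C.2. Evaluation of the bound

The substitution $y=\rho\sqrt n$ gives
$$
\int_0^{1/2}\psi_n\,d\rho\asymp n^{-\lambda_1}\Big\{1+\int_1^{\sqrt n/2}y^{2(\lambda_1-\lambda_2)-1}(\log ey)^\iota\,dy\Big\}.\tag{C.5}
$$
The substitution $y=\eta n^{1/3}$ gives
$$
\int_{1/2}^1\psi_n\,d\rho\asymp n^{-\lambda_3}\Big\{1+\int_1^{n^{1/3}/2}y^{3(\lambda_3-\lambda_2)-1}(\log ey)^\iota\,dy\Big\}.\tag{C.6}
$$
For $i=1$ and $i=3$ respectively, the order of these expressions is

- $n^{-\lambda_i}$ if $\lambda_i<\lambda_2$;
- $n^{-\lambda_2}(\log n)^{1+\iota}$ if $\lambda_i=\lambda_2$;
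- $n^{-\lambda_2}(\log n)^\iota$ if $\lambda_i>\lambda_2$.

The weight $\omega$ is bounded for $\rho\le1/2$ and for $\eta\le n^{-1/3}$. Elsewhere it is at most $C\min\{\log(e\eta n^{1/3}),\log(e/\eta)\}$. Inserting $\omega^{wk/2}$ therefore changes neither order, except in (C.6) when $\lambda_3=\lambda_2$. There it costs at most $C(\log\log n)^{\lambda_2}$.

Finally, $n^{-(w-1)k/2}=o(n^{-\lambda}\phi_n)$ in every case. By (C.3) and Markov's inequality, $BF=O_P(n^{-\lambda}\phi_n)$.

### C.3. The lower bound

Fix a small $\delta>0$. In this subsection the constants written $C$ do not depend on $\delta$. Fix $\pi$ with $|\pi-p|\le\delta/\sqrt n$, and let the data be i.i.d. with law $\pi$ for the moment. For a parameter with this marginal, put
$$
R=\frac{P(\mathcal S\mid\xi)}{\pi(\mathcal S)}=e_0^T\prod_{t=1}^n(K+Z_t)\,e_0,\qquad Z_t=\frac{D(X_t)}{\pi(X_t)},\qquad z=\rho|u'||u''|\sqrt{n/\eta}.
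$$
The $Z_t$ are independent and centred. For $\eta\ge n^{-1/3}$, Lemma B.1(d) gives $ER=(K^n)_{00}\ge1/w-o(1)$.

**Lemma C.2.** *If $\xi$ and $\tilde\xi$ both have marginal $\pi$, with $|u|\le\delta\eta$ and $|\tilde u|\le\delta\tilde\eta$, then*
$$
|\mathrm{Cov}(R,\tilde R)|\le(1+C\delta^2)e^y-1,\qquad y=Cz\tilde z\,\frac{\sqrt{\eta\tilde\eta}}{\eta+\tilde\eta}.
$$

*Proof.* By orthogonality, the covariance is the sum, over $m\ge1$ and $t_1<\dots<t_m$, of the expected product of
$$
e_0^TK^{h_0}Z_{t_1}K^{h_1}\cdots Z_{t_m}K^{h_m}e_0
$$
and the same expression with tildes. Here $h_0,\dots,h_m$ denote the gap lengths, which sum to $n-m$.

In both factors, expand $K^h=\mathbf 1\mu+E_h$. Call a gap a *cut* if the rank-one term is chosen in both. For a gap that is not a cut, sum the product of the two matrix norms over the three choices and over its length. By Lemma B.1(d), the result is at most $C/\min(\eta,\tilde\eta)$. A pair $Z_t,\tilde Z_t$ contributes at most $C|u||\tilde u|$. One such gap and one such pair together contribute at most $x=C\delta^2$.

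The product factorizes at the cuts. A group of time points between two cuts begins with $\mu Z$ and ends with $Z\mathbf 1$ in each factor. Since $\mu Z\mathbf 1=0$, the group vanishes unless it has at least two points and its first gap uses both $E_h$ and $\tilde E_h$. By (A.2), the sum over all such groups is at most
$$
\frac{C\rho\tilde\rho\,|u'||\tilde u'||u''||\tilde u''|}{\eta+\tilde\eta}\sum_{i\ge0}x^i\le\frac yn.
$$
The groups before the first cut and after the last contribute at most $1+Cx$ each, where the $1$ accounts for an empty group.

With $l$ inner groups, the $l+1$ cut lengths have a prescribed sum and can be chosen in at most $n^l/l!$ ways. Terms with no cut total at most $Cx$, since one gap length is determined by the others. Summing over $l$, and omitting the term with no time points, proves the lemma. ∎

Let $\nu$ be the measure $\rho^{\beta-1}\eta^{B-1-k}\,d\rho\,du$ on
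$$
\mathcal B=\{(\rho,u):\eta\in J,\ |u|\le\delta\eta,\ z\le\delta t_n\}.
$$
We take $J=[n^{-1/3},1)$ and $t_n=1$, except in the last case of Theorem 2.2. There we take $J=[n^{-1/4},n^{-1/8}]$ and $t_n=\sqrt{\log\log n}$.

On $\mathcal B$, the vector $q$ and all the columns are near $p$. The map $(\pi,u)\mapsto(q,\theta)$ has Jacobian $(\ell/\eta)^k$. Hence $d\Pi\ge c\,d\pi\,d\nu$ there.

For $x\le1$, the set $\{|u|\le1,\ |u'||u''|\le x\}$ consists of the ball $|u|\le\sqrt x$ and two further pieces. On each of these, one end column has norm $s>\sqrt x$ and all other columns have norm at most $x/s$. The set therefore has volume of order $v(x)$. With constants depending on $\delta$,
$$
\nu(\mathcal B)\asymp\int_{\eta\in J}\rho^{\beta-1}\eta^{B-1+(w-1)k}\,v\!\left(\frac{t_n}{\rho\sqrt{n\eta^3}}\right)d\rho\asymp n^{-\lambda}\phi_n.
$$
In the first three cases of Theorem 2.2 this follows from (C.5) and (C.6). In the last case the integrand has order $\eta^{-1}(t_n^2/n)^\lambda(\log n)^\iota$.

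Let $\bar R$ be the average of $R$ under the normalized measure $\nu$. We claim that $\mathrm{Var}\,\bar R\le C\delta^2+o(1)$. When $t_n=1$, this is immediate from Lemma C.2.

In the last case we average over scales, as in lower bounds for adaptive testing (Spokoiny [11]). Under the normalized measure, $\log\eta$ has density $O(1/\log n)$. Pairs with $|\log(\eta/\tilde\eta)|\le\log\log n$ thus have probability $O(\log\log n/\log n)$, and for small $\delta$ they satisfy $e^y\le\sqrt{\log n}$. For all other pairs, $y\to0$ uniformly. This proves the claim.

Under $P_0$, the ratio $\pi(\mathcal S)/p(\mathcal S)$ has mean one and variance at most $C\delta^2$. In particular, the two i.i.d. laws are within $C\delta$ in total variation. Applying Chebyshev's inequality to this ratio and to $\bar R$ gives
$$
P_0\Big\{\int\Lambda\,d\nu<\frac{\nu(\mathcal B)}{4w}\Big\}\le C\delta+o(1),
$$
uniformly over $|\pi-p|\le\delta/\sqrt n$.

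By Fubini's theorem and Markov's inequality, with probability at least $1-2C\delta-o(1)$ the reverse inequality holds on at least half of this ball. On that event, $\int\Lambda\,d\Pi\ge c_\delta n^{-k/2}n^{-\lambda}\phi_n$. Since $\delta$ is arbitrary, Theorem 2.2 follows. ∎

### C.4. The posterior

Let $I$ be the complement of the event in Theorem 3.1. By (C.3) and Theorem 2.2, it suffices to show that $\int_I\omega^{wk/2}\psi_n\,d\rho=o(n^{-\lambda}\phi_n)$.

In cases (i) and (iii), the substitution used in (C.5) or (C.6) bounds the dominant integrand by $n^{-\lambda}$ times a fixed integrable function of $y\in(0,\infty)$. The set $I$ corresponds to $y\notin[M_n^{-1},M_n]$, and the other integral is of smaller order. In case (ii), $\omega^{wk/2}\psi_n$ is at most $n^{-\lambda}\phi_n$ times a fixed integrable function of $\rho$. Dominated convergence finishes each case. ∎

## Appendix D: Proof of Theorem 2.3

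Since $E\eta^n\asymp n^{-\beta}$, formula (C.1) gives $\mathrm{Score}(\emptyset)\asymp_Pn^{-\beta}$. We divide the other alignments into three classes, using a small constant $c_1>0$. Let $p_*=\min_xp(x)$, and let $(a)_m$ denote the rising factorial.

*Few sites: $1\le m\le c_1n$.* With probability tending to one, every letter occurs at least $np_*/2$ times. If $wc_1\le p_*/4$, at least $np_*/4$ copies of each letter remain in the background. The column integrals are at most one, so the Dirichlet–multinomial formula gives
$$
\frac{\mathrm{Score}(A)}{\mathrm{Score}(\emptyset)}\le\frac{(\beta)_m(2n)^{(w-1)m}}{(np_*/4)^{wm}}\le\Big(\frac{Cm}n\Big)^m\le\frac Cn\tag{D.1}
$$
for small $c_1$.

*Few background letters: $b\le c_1n$.* Here $m\asymp n$. Let $\mathbf c_j$ be the letter counts in column $j$. We claim that, for large $M$, with probability at least $1-C/M^2$ all these alignments satisfy
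$$
|\mathbf c_j-mp|\le CM^{1/4}\sqrt{n(b+1)}\qquad(1\le j\le w).\tag{D.2}
$$
Choose $H$ with $n\le2^H<2n$, and extend the $Y_t$ along each residue class modulo $w$ to $2^H$ terms. At level $l$, divide these terms into $2^l$ equal blocks $I$, with sums $S_I$. Since $E|S_I|^4\le C4^{H-l}$ and $E|S_I|^8\le C16^{H-l}$, Chebyshev's inequality gives
$$
P_0\Big\{\sum_{I\text{ at level }l}|S_I|^4>M2^{2H-l}\Big\}\le C2^{-l}/M^2.
$$
Exclude these events for all levels and residue classes.

The sites form at most $b+1$ runs of adjacent sites. In each run, the positions of column $j$ form an interval in one residue class. Let $l_0=\lceil\log_2(b+1)\rceil$. Within one class, these intervals split into at most $2(b+1)$ blocks at each level $l\ge l_0$. By Hölder's inequality, the sum of $Y_t$ over them has norm at most
$$
\sum_{l\ge l_0}\{2(b+1)\}^{3/4}(M2^{2H-l})^{1/4}\le CM^{1/4}\sqrt{n(b+1)}.
$$
This proves (D.2).

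For every count vector, the left side of (C.1) is at most $Cm^{-k/2}\exp(C|\mathbf c-mp|^2/m)$. When $\mathbf c/m$ is near $p$ this follows from (C.1), and otherwise from the trivial bound $p_*^{-m}$. Also $E(\rho^m\eta^b)\le(B)_b/m^b\le(Cb/n)^b$, and the background letters contribute at most $p_*^{-b}$ to the likelihood ratio. Therefore
$$
\frac{P(\mathcal S,A\mid\mathcal M_1)}{p(\mathcal S)}\le Cn^{-wk/2}e^{C\sqrt M(b+1)}\Big(\frac{Cb}n\Big)^b\le C_Mn^{-wk/2},
$$
once $c_1$ is small enough in terms of $M$.

*The remaining alignments: $m,b>c_1n$.* Choose $\rho_0$ with $\rho_0^{c_1}\le p_*/2$. If $\rho<\rho_0$ or $\eta<\rho_0$, then $P(\mathcal S,A\mid\xi)/p(\mathcal S)\le2^{-n}$.

Suppose next that $\rho_0\le\rho\le1-\rho_0$, $|u|<\epsilon_0$ and $|\pi-p|<\epsilon_0$. By (A.1), $q$ and all the columns are within $C\epsilon_0$ of $p$. There are at least $n/w$ words, so the ratio is at most $(1-\rho_0)^{n/w}(1+C\epsilon_0)^n$. This is exponentially small for small $\epsilon_0$.

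For all other parameters, bound the ratio by $\Lambda(\xi)$ and apply (C.4). It follows that $P(\mathcal S,A\mid\mathcal M_1)/p(\mathcal S)=O_P(n^{-wk/2})$, uniformly over this class.

Dividing the last two bounds by $P(\mathcal S\mid\mathcal M_0)/p(\mathcal S)\asymp_Pn^{-k/2}$, and recalling that $M$ is arbitrary, proves (2.1).

Both $n^{-\beta}$ and $n^{-(w-1)k/2}$ are $o(n^{-\lambda}\phi_n)$, which gives (i). If $\beta<(w-1)k/2$, then (2.1) shows that the empty alignment wins. In that case $\lambda_1<\min(\lambda_2,\lambda_3)$, so $BF\asymp_Pn^{-\beta/2}$, which gives (ii).

If $w$ divides $n$, the alignment that tiles the whole sequence has score $\asymp_Pn^{-B-(w-1)k/2}$, by (C.1) and $E\rho^{n/w}\asymp n^{-B}$. Under the condition in (iii), it beats the empty alignment. By (D.1), it then beats every alignment with at most $cn$ sites. ∎

## References

[1] Abraham, K., Gassiat, E. and Naulet, Z. (2021). Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936.

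[2] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

[3] Bussemaker, H. J., Li, H. and Siggia, E. D. (2000). Building a dictionary for genomes: identification of presumptive regulatory sites by statistical analysis. *Proc. Natl. Acad. Sci. USA* **97** 10096–10100.

[4] Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* **20** 2039–2075.

[5] Gupta, M. (2008). Model selection and sensitivity analysis for sequence pattern models. arXiv:0805.2523.

[6] Gupta, M. and Liu, J. S. (2003). Discovery of conserved sequence patterns using a stochastic dictionary model. *J. Amer. Statist. Assoc.* **98** 55–66.

[7] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

[8] Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. Ser. B* **73** 689–710.

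[9] Rusakov, D. and Geiger, D. (2005). Asymptotic model selection for naive Bayesian networks. *J. Mach. Learn. Res.* **6** 1–35.

[10] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

[11] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.

[12] Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge Univ. Press.

[13] Watanabe, T. and Watanabe, S. (2022). Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv:2203.06884.

[14] Woodard, D. B. and Rosenthal, J. S. (2013). Convergence rate of Markov chain methods for genomic motif discovery. *Ann. Statist.* **41** 91–124.

[15] Yamazaki, K. and Kaji, D. (2013). Comparing two Bayes methods based on the free energy functions in Bernoulli mixtures. *Neural Networks* **44** 36–43.

[16] Yamazaki, K. and Watanabe, S. (2005). Algebraic geometry and stochastic complexity of hidden Markov models. *Neurocomputing* **69** 62–84.
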